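# How Many Labels Does an Oracle Classifier Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the non-regular framework the optimal decision boundary has probability $q>0$, and Goldberg and Kosorok (2011) call a classifier oracle if it recovers this boundary exactly. We ask how many labels this takes in dimension $p$, given $n\gg p/q$ unlabeled points. Exhaustive search finds the boundary without labels. For efficient procedures we identify the threshold
$$m_*=\max\{p^3/(n^2q^4),\ p\,q^{-2/(1+s)}\},$$
where $s\in[0,1]$ is the smoothness of the features off the boundary. With $m\gg m_*$ labels, a refined adaptive classifier is oracle. With $m\le cm_*/\log n$ labels, no polynomial of degree up to $cp/\log n$ improves on the ordinary rate $\sqrt{p/m}$. For Gaussian designs and large $n$, an algorithm matches this lower bound up to a constant factor.

## 1 Introduction

Laber and Murphy (2011) showed that the usual confidence intervals for the test error can fail when the optimal boundary has positive probability. Goldberg and Kosorok (2011) proposed to turn this feature to advantage. They weight the observations near a preliminary boundary and penalize their margins, so as to force the classifier onto the line spanned by the optimal one.

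Their penalty involves the labels only through the preliminary classifier. Moreover, the boundary can be seen in the features alone, as a hyperplane containing unusually many of them. It is therefore natural to ask what the labels are needed for, and how far unlabeled points can replace them.

We show that the role of the labels is computational, and we determine the rate of exchange up to a logarithm. At first, doubling the unlabeled sample divides the label threshold by four. This stops when the threshold reaches $pq^{-2/(1+s)}$. Further savings are only logarithmic in $n$.

The closest earlier work concerns regression in which a fraction $q$ of the responses is noiseless. For arbitrary contamination, efficient methods succeed with about $p/q^2$ observations, and Diakonikolas et al. (2025) prove a statistical query lower bound of order $\sqrt p/q^2$, up to logarithms. Compton and Schramm (2026) locate the computational threshold of a planted regression model, with an algorithm and a nearly matching statistical query bound. These problems correspond to the rough and smooth ends of our fully supervised case (Remark 3.6). What is new here is the trade-off between the two sample sizes at every $s\in[0,1]$, with a lower bound that is tight in $p$ and reaches nearly linear degree. Our main upper bound also needs no independence between the margin and the other features.

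The lower bound belongs to the low-degree framework of Schramm and Wein (2022). Fu et al. (2026) reach nearly linear degree in the spiked Wigner model, and Azar and Nadler (2024) study a semi-supervised trade-off caused by sparsity. Our hard examples follow the hidden-direction construction of Diakonikolas, Kane and Stewart (2017). Like Diakonikolas et al. (2025), we compare a singular model with a continuous one. We carry out the comparison through the Fourier transform of the posterior distribution.

Section 2 constructs the weights, Section 3 states the results, and Section 4 discusses their limits. The remaining proofs are in the Appendix.

## 2 Narrowing the Weights

We observe $m$ independent copies of $(X,Y)\in\mathbb R^p\times\{-1,1\}$ and, independently, $n$ copies of $X$. Let $\theta$ be the unit vector in the direction of the optimal classifier, and let $\Pi=I-\theta\theta'$. The law of $X$ is $q\mu_0+(1-q)\mu_1$, where $\mu_0$ is carried by $\theta^\perp$ and $0<q\le1/2$. Write $E_j$ for expectation under $\mu_j$.

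Limits are taken along sequences with $p\le m\le n$, $p\to\infty$ and $nq/p\to\infty$. The constants $K\ge1$ and $s\in[0,1]$ are fixed, and $K,s,q$ are treated as known. In the following assumptions $a$ and $v$ are arbitrary unit vectors and $h>0$ is arbitrary.

- (C1) $E_j(a'X)^4\le K^4$ for $j=0,1$, and $E_0(a'X)^2\ge K^{-2}$ when $a\perp\theta$.
- (C2) $E_1[(1+(a'X)^2)1_{|v'X|\le h}]\le Kh$.
- (C3) $\|E_1[\chi(v'X)X]\|\le Kh^{1+s}$ for every odd function $\chi$ with $|\chi|\le1_{[-h,h]}$.
- (C4) The labeled sample yields a unit vector $\hat\theta$ with $P(\|\hat\theta-\theta\|^2\le Kp/m)\to1$.
- (C5) The loss $L$ is convex and 1-Lipschitz, and $EL(\gamma_0Y\theta'X)\le L(0)-1/K$ for some $\gamma_0\in(0,K]$.

Assumption (C2) is a uniform version of the margin condition (B2) of Goldberg and Kosorok. Assumption (C3) expresses smoothness, and follows from (C2) when $s=0$. The basic example is a *Gaussian design*:

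- (G) $X=S\theta+U$, where $U\sim N(0,\Pi)$ is independent of $(S,Y)$ and $E[YS]\ge1/K$. The law of $S$ is $q\delta_0+(1-q)\eta\cdot N(0,1)$, where the relative density $\eta$ satisfies $\eta\le K$ and $|\eta(u)-\eta(u')|\le K|u-u'|^s$.

We check in the Appendix that (G) implies (C1)–(C5), with a larger $K$, for the hinge and logistic losses.

Define
$$t=\sqrt{p/m},\qquad h_*=\min\{q^{1/(1+s)},\ nq^2/p\},\qquad m_*=p/h_*^2 .$$
A band around the preliminary boundary needs width of order $t$ to contain most boundary points. When $t\gg q$, these may be a small minority of the points in the band. We therefore narrow the band gradually before using it in a penalty, in the spirit of the localization of Awasthi, Balcan and Long (2017).

Let $\kappa=K^{-4}$, $\epsilon=K^{-7}/8$, $\rho=1-\kappa/4$ and $\alpha=(t/h_*)^{1/4}$. Put $h_j=\rho^j\alpha^2h_*$, and let $J$ be the first $j\ge0$ with $h_j\le\alpha q$. From the first half of the unlabeled sample take disjoint batches of sizes
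$$n_j=\lfloor n(1-\sqrt\rho)\rho^{j/2}/2\rfloor,\qquad j<J,$$
with empirical measures $\mathbb P^{(j)}$. With $\psi(u)=u(1-|u|)_+$ and $v_0=\hat\theta$, set
$$u_j=v_j-\frac{h_j}{K^2q}\,\mathbb P^{(j)}[\psi(v_j'X/h_j)X],\qquad v_{j+1}=u_j/\|u_j\|. \tag{1}$$

**Lemma 2.1.** *Assume (C1)–(C4) and $m/m_*\to\infty$. Then $P(\|\Pi v_J\|\le\epsilon h_J)\to1$.*

*Proof of Lemma 2.1.* We have $t/h_0=\alpha^2\to0$, so $\|\Pi v_0\|\le\epsilon h_0$ with probability tending to 1. Condition on the data used before step $j$. Write $h=h_j$ and $\Delta=\Pi v_j$, and suppose that $\|\Delta\|\le\epsilon h$.

Let $\xi$ be the centered version of the average in (1), and let $\Sigma_0=E_0XX'$. On the boundary $v_j'X=\Delta'X$, and $|h\psi(u/h)-u|\le u^2/h$ for all $u$. Since $h^{1+s}\le\alpha^2q$, Assumptions (C1) and (C3) give
$$u_j=v_j-K^{-2}\Sigma_0\Delta+e,\qquad \|e\|\le h(K\epsilon^2+\alpha^2+\|\xi\|/q).$$
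The eigenvalues of $K^{-2}\Sigma_0$ on $\theta^\perp$ lie in $[\kappa,1]$. Suppose that $\|\xi\|\le\kappa\epsilon q/4$ and that $\alpha$ is small. Then $\|\Pi u_j\|\le(1-\kappa/2)\epsilon h$ and $\|u_j\|\ge1-\alpha^2$. Hence $\|\Pi v_{j+1}\|\le\epsilon h_{j+1}$.

By (C1) and (C2), $E\|\xi\|^2\le K^2p(q+h_j)/n_j$. For $j<J$ we have $q+h_j\le2\alpha\rho^jh_*$. We also have $\rho^j\ge q$, so the rounding in $n_j$ is negligible. By Chebyshev's inequality, step $j$ fails with probability at most
$$C\alpha\rho^{j/2}\,ph_*/(nq^2)\le C\alpha\rho^{j/2}.$$
The sum over $j$ tends to zero. ∎

## 3 The Refined Classifier and the Number of Labels

We first note that labels are not needed to identify the boundary.

**Proposition 3.1.** *Assume (C1)–(C2). With probability tending to 1, $\theta^\perp$ contains more unlabeled points than any other hyperplane through the origin.*

To avoid searching over hyperplanes, let $\mathbb P_m$ be the empirical measure of the labeled sample, and let $\mathbb P^*$ be that of the second half of the unlabeled sample. Define
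$$Q(\beta;v,h)=\mathbb P_mL(Y\beta'X)+h^{-1}\,\mathbb P^*\big[(1-|v'X|/h)_+\,|\beta'X|\big]. \tag{2}$$
This is the criterion of Goldberg and Kosorok with a different scaling of the penalty. The *refined classifier* $\tilde\beta$ minimizes $Q(\beta;v_J,h_J)$ over $\|\beta\|\le K$. Given $\hat\theta$, it requires one pass through the data and one convex minimization.

**Theorem 3.2.** *Assume (C1)–(C5) and $m/m_*\to\infty$. Then, with probability tending to 1, $\tilde\beta$ is a positive multiple of $\theta$.*

We turn to the converse. A statistic has *order $D$* if it is a finite sum of bounded measurable functions, each depending on at most $D$ observations (compare the sample-wise degree of Brennan et al. 2021). This includes all U-statistics of order $D$ with bounded kernels.

**Theorem 3.3.** *There are absolute constants $c,p_0,K>0$ with the following property. Let $p_0\le p\le m\le n$, $p/n\le q\le1/2$ and $s\in[0,1]$, and suppose that*
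$$m\log n\le c\,m_*,\qquad 1\le D\le cp/\log n. \tag{3}$$
*Then there are a law of $(S,Y)$ satisfying (G) and a prior on $\theta$ such that*
$$E\|\Pi f\|^2\ge c\,\frac pm\,E\|f\|^2 \tag{4}$$
*for every $\mathbb R^p$-valued polynomial $f$ of degree at most $D$ in the data. The same holds for every statistic $f$ of order $D$ with $\sup\|f\|^2\le e^{p/100}E\|f\|^2$. Expectations include the prior.*

The oracle property asks for $\Pi f=0$. Inequality (4) says that these statistics cannot even improve on the rate of the preliminary classifier. The next result shows that polynomials do improve on it above the threshold.

**Proposition 3.4.** *Assume (G), $\log n\le p$ and $m/m_*\to\infty$. There is a polynomial $f$ of degree $O(m/p+\log n)$, depending on the law of $(S,Y)$ but not on $\theta$, such that $E\|f-\theta\|^2=o(p/m)$.*

This degree is within the range of Theorem 3.3 when $m\log n=o(p^2)$ and $\log^2n=o(p)$.

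Theorems 3.2 and 3.3 differ by a factor $\log n$. That factor cannot be removed from the lower bound's threshold, because abundant unlabeled data can be used to gain it.

**Theorem 3.5.** *Assume (G) and $n\ge p^2/q^8$. There is a constant $C=C(K)$ such that, if*
$$m\ge Cp\qquad\text{and}\qquad m\log n\ge C\,m_*,$$
*then a positive multiple of $\theta$ can be found with probability tending to 1, using polynomially many elementary operations and minimizations of (2).*

Thus, in the range common to Theorems 3.3 and 3.5, the threshold for the unlabeled sample size is
$$n=\exp\{\Theta(pq^{-2/(1+s)}/m)\}.$$

**Remark 3.6.** A fully labeled sample can be split in two, which corresponds to $m=n$. The threshold is then $p\,q^{-\max\{4/3,\,2/(1+s)\}}$ up to a logarithm, with an elbow at $s=1/2$. The endpoints are classification counterparts of the regression problems cited in Section 1, and we claim no priority for the exponents $2$ and $4/3$ themselves.

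## 4 Discussion

The width $h_*$ explains the threshold. In a band wider than $nq^2/p$, sampling noise hides the boundary. In a band wider than $q^{1/(1+s)}$, a dip in the surrounding density can hide it. The labels serve to bring the classifier inside both widths.

Theorem 3.3 is unconditional, but it concerns a restricted class of estimators. It is evidence of hardness for general polynomial-time algorithms, not a proof, and such evidence can fail (Jia and Vijayaraghavan 2026). Outside the setting of Theorem 3.5, a logarithmic gap remains between our bounds.

## A Proofs

Throughout, $G$ denotes a standard normal variable or vector, and $C$ may change from line to line.

### A.1 Upper bounds

*Proof that (G) implies (C1)–(C5).* Assumptions (C1) and (C2) follow from $\mu_0=N(0,\Pi)$ and $\mu_1\le K\,N(0,I)$. For (C3), put $\bar G=G-2(v'G)v$. Then
$$2E_1[\chi(v'X)a'X]=E\big[\chi(v'G)\{a'G\,\eta(\theta'G)-a'\bar G\,\eta(\theta'\bar G)\}\big].$$
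On $|v'G|\le h$ the braces are bounded by $2Kh+K(2h)^s|a'G|$. This proves (C3) for $h\le1$, and (C1) covers $h>1$.

For (C4), normalize $\mathbb P_mYX$. Its component along $\theta$ is $E[YS]+o_P(1)$, and its orthogonal component is $N(0,\Pi/m)$. Both losses satisfy $L(u)\le L(0)+L'(0)u+u^2$ with $L'(0)<0$, which gives (C5). Finally, Jensen's inequality gives $EL(Y\beta'X)\ge EL((\beta'\theta)YS)$, so $\theta$ is the optimal direction. ∎

*Proof of Proposition 3.1.* By (C2), hyperplanes through the origin are $\mu_1$-null. Hence, almost surely, none contains $p$ off-boundary observations. By (C1) and Cauchy–Schwarz, $\mu_0(v'X\ne0)\ge K^{-8}$ for every unit $v\ne\pm\theta$.

These hyperplanes have VC dimension at most $p$, and there are $nq(1+o_P(1))\gg p$ boundary observations. By the Vapnik–Chervonenkis inequality, with probability tending to 1 every hyperplane other than $\theta^\perp$ misses at least $K^{-8}nq/2>p$ of them. ∎

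The next lemma is an exact-penalty argument of the kind used in $\ell_1$ decoding (Candès and Tao 2005). Together with Lemma 2.1, it proves Theorem 3.2.

**Lemma A.1.** *Assume (C1), (C2) and (C5). Let $h=o(q)$, and let $v$ be a unit vector independent of $\mathbb P^*$ with $P(\|\Pi v\|\le\epsilon h)\to1$. Then, with probability tending to 1, every minimizer of (2) over $\|\beta\|\le K$ is a positive multiple of $\theta$.*

*Proof.* In statements about $\mathbb P^*$ we condition on $v$, with $\|\Pi v\|\le\epsilon h$. Let $w=(1-|v'X|/h)_+$, and let $\sigma$ be $1$ on the boundary and $-1$ off it. For unit $a\perp\theta$ put $A(a)=\mathbb P^*[\sigma w|a'X|]$.

Hölder's inequality and (C1) give $E_0|a'X|\ge K^{-5}$ and $E_0[(1-w)|a'X|]\le K^2\epsilon$. Hence $EA(a)\ge\frac78K^{-5}q-Kh$. By symmetrization and contraction,
$$E\sup_a|A(a)-EA(a)|\le C\sqrt{E[w^2\|X\|^2]/n}\le C\sqrt{pq/n}=o(q).$$
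The same argument shows that $\sup_a\mathbb P_m|a'X|=O_P(1)$. Since $q/h\to\infty$, with probability tending to 1
$$Q(\gamma\theta+ua)-Q(\gamma\theta)\ge u\{A(a)/h-\mathbb P_m|a'X|\}>0$$
for all $\gamma$, $a$ and $u>0$. Every minimizer therefore lies on the line spanned by $\theta$.

It remains to determine the sign. From $|\theta'v||\theta'X|\le|v'X|+|(\Pi v)'X|$ and (C2) we get $E[w|\theta'X|]=O(h^2)$. The penalty at $\gamma_0\theta$ is thus $O_P(h)$, and (C5) gives $Q(\gamma_0\theta)<Q(0)$ with probability tending to 1. Convexity excludes minimizers with $\gamma\le0$. ∎

*Proof of Theorem 3.5.* Here $h_*=q^{1/(1+s)}$. We use Fourier moments, as in non-Gaussian component analysis (Blanchard et al. 2006).

For each $\omega\in\{1/n,2/n,\dots,n\}$, average $\sin(\omega\hat\theta'X)X$ over the first half of the unlabeled sample. Project the average on $\hat\theta^\perp$ and normalize it, obtaining $\hat e_\omega$. Take $n$ equally spaced unit vectors $v$ in the plane spanned by $\hat\theta$ and $\hat e_\omega$, and for each minimize (2) with $h=qn^{-1/16}$. Among all nonzero outputs, keep one whose hyperplane contains the most unlabeled points, and orient it to agree with $\hat\theta$. By Proposition 3.1 and Lemma A.1, it suffices to show that some candidate $v$ is within $o_P(h)$ of $\theta$.

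Write $\hat\theta=\gamma\theta+\delta e$, where $e\perp\theta$ is a unit vector and $\delta\ge0$. With probability tending to 1, $\gamma\ge3/4$ and $\delta^2\le K'p/m$, where $K'$ depends only on $K$. Put $e_*=\gamma e-\delta\theta$, so that $\theta=\gamma\hat\theta-\delta e_*$. Let
$$\Phi(x)=E\cos(xS),\qquad\Psi(x)=x\Phi(x)+\Phi'(x).$$
By Gaussian integration by parts, the projected average has conditional mean
$$\delta\exp(-\omega^2\delta^2/2)\,\Psi(\gamma\omega)\,e_*. \tag{5}$$

We next find a frequency at which $\Psi$ is not small. Let $\zeta$ be a smooth probability density supported in $[1,2]$. Its cosine transform $\check\zeta$ decays rapidly and integrates to zero. The continuous part of the law of $S$ has an $s$-Hölder density, so
$$\int\zeta(x)\Phi(\Lambda x)\,dx=E\check\zeta(\Lambda S)=q+O(\Lambda^{-1-s}).$$
Take $\Lambda=C_1/h_*$ with $C_1$ large. Then $\Phi(x)\ge q/2$ for some $x\in[\Lambda,2\Lambda]$, and $\exp(-x^2/2)\le q/4$ there. The derivative of $\exp(x^2/2)\Phi(x)$ is $\exp(x^2/2)\Psi(x)$, whence
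$$|\Phi(x)-\exp(-x^2/2)|\le(2/x)\sup_{[0,x]}|\Psi|.$$
Thus $\sup_{[0,2\Lambda]}|\Psi|\ge q/4$. On $[0,4\Lambda]$ we have $|\Psi'|=O(1/q)$. Some grid frequency $\omega\le4\Lambda$, determined by $\gamma$, therefore has $|\Psi(\gamma\omega)|\ge q/8$.

At this frequency the sampling error is $O_P(\sqrt{p/n})$. If the constant in the theorem is large, then $\exp(\omega^2\delta^2/2)\le n^{1/8}$. By (5) and $\sqrt p\le q^2n^{1/4}$,
$$\delta\min_\pm\|\hat e_\omega\pm e_*\|=O_P\big(q^{-1}n^{1/8}\sqrt{p/n}\big)=O_P(qn^{-1/8})=o_P(h).$$
The angular grid adds an error $O(1/n)=o(h)$. ∎

*Proof of Proposition 3.4.* Let $v=\mathbb P_m[YX]/E[YS]$, and let $h=At$, where $A\to\infty$ slowly. Put $\psi_0(u)=\sin^5u/u^4$ and $\chi(u)=h\psi_0(u/h)$. With $\mathbb P_n$ the unlabeled empirical measure, set
$$f_0=v-q^{-1}\mathbb P_n[\chi(v'X)X].$$
We have $|\chi(u)-u|\le Cu^2/h$ and $|\psi_0(u)|\le\min(1,u^{-4})$. On $\{\|v\|\ge1/2\}$, repeat the decomposition in Lemma 2.1 with $\Sigma_0=\Pi$, summing (C2) and (C3) over dyadic bands. The complementary event has probability at most $e^{-m/C}$ and is negligible, since $\log n=o(m)$. This gives
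$$E\|f_0-\theta\|^2\le C\Big\{\frac1m+\frac{t^4}{h^2}+\frac{h^{4+2s}}{q^2}+\frac{ph^2(q+h)}{nq^2}\Big\}+o(t^2)=o(t^2).$$

Now replace $\chi$ by its Taylor polynomial of degree $l-1$. Bernstein's inequality for functions of exponential type gives $|\psi_0^{(l)}|\le5^l$. For $l\le m$ we have $E|v'X|^{4l}\le(Cl)^{2l}$. The remainder at $v'X$ therefore has $L^4$ norm at most $(C/(h\sqrt l))^l$. Taking $l$ to be a large multiple of $m/p+\log n$ changes $f_0$ by at most $n^{-2}$ in $L^2$. The resulting polynomial has degree at most $3l$. ∎

### A.2 Proof of Theorem 3.3

All constants here are absolute, and $c$ is chosen last. We construct the non-regular model together with a regular model that differs from it only at high frequencies.

Put $\Omega=1/(100h_*)$. Since $h_*\ge q\ge p/n$, condition (3) gives
$$q\Omega\le1/100,\qquad\Omega\le n/100,\qquad t^2\Omega^2\ge(10^4c)^{-1}\log n. \tag{6}$$
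In particular $\Omega\ge1$, and there is $\Omega'\in(\Omega,2\Omega]$ with $P(|G|>\Omega')=P(|G|>\Omega)/2$. Let $\hat k(\omega)$ equal 1 for $|\omega|\le\Omega$, 2 for $\Omega<|\omega|\le\Omega'$, and 0 otherwise. Define
$$k(u)=(2\pi)^{-1/2}\int\hat k(\omega)e^{i\omega u}\,d\omega.$$
Then $Ek(G)=1$, $|k|\le3\Omega$, $|k'|\le5\Omega^2$ and $Ek(G)^2\le10\Omega$.

Under $\mathcal N$ let $X\sim N(0,I)$, and under $B_\theta$ let $X\sim N(0,\Pi)$. In both cases $Y$ is an independent fair sign. Put $\ell(u,y)=1+\frac12y\tanh u$, and let
$$r=\begin{cases}(1-q)\ell+qk&\text{if }h_*=nq^2/p,\\ \ell&\text{otherwise.}\end{cases}$$
Define
$$R_\theta=r(\theta'x,y)\,\mathcal N,\qquad H_\theta=q\{B_\theta-k(\theta'x)\,\mathcal N\},\qquad P_\theta=R_\theta+H_\theta.$$
Both $R_\theta$ and $P_\theta$ are probability measures bounded below by $\mathcal N/5$. The signed measure $H_\theta$ has total mass zero and variation norm at most 1.

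The law $P_\theta$ satisfies (G). In the first case $\eta=1$. In the second, $\eta=(1-qk)/(1-q)$, which is $s$-Hölder with an absolute constant because $q\Omega^{1+s}\le1$. In both cases $E[YS]\ge E[G\tanh G]/4$.

We attach an independent fair sign to each unlabeled point, which amounts to replacing $\ell$ by 1 for that observation. Let $d=p-1$. For the prior, take $z$ uniform on the ball $\mathcal B$ of radius $1/2$ in $\mathbb R^d$, and set $\theta=(z,\sqrt{1-\|z\|^2})$. Write $E_P$ and $E_R$ for joint expectations in the two models. We shall use that a ball of radius $x$ in $\mathbb R^j$ has volume at most $(2\pi ex^2/j)^{j/2}$.

**Lemma A.2.** *There is a constant $C_0$ such that, with $M=(C_0m)^{d/2}$, the posterior density in the regular model, given any subset $W$ of the observations, satisfies $P(\pi(z\mid W)>M)\le e^{-p}$.*

*Proof.* The set $V=(1-t)z+t\mathcal B$ lies in $\mathcal B$, is within distance $t$ of $z$, and has volume at least $m^{-d/2}$. Let $\bar z\in V$. Since $r\ge1/5$, the chi-squared divergences between $z$ and $\bar z$, summed over observations, are at most $C(mt^2+nq^2\Omega)$ in the first case and $Cmt^2$ in the second. Both are at most $Cp$.

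The likelihoods therefore satisfy $E_z[\mathcal L_z/\mathcal L_{\bar z}]\le e^{Cp}$. By Jensen's inequality,
$$\pi(z\mid W)\le\frac{\mathcal L_z}{\int_V\mathcal L_{\bar z}\,d\bar z}\le\frac1{\operatorname{vol}(V)^2}\int_V\frac{\mathcal L_z}{\mathcal L_{\bar z}}\,d\bar z.$$
The right side has mean at most $m^{d/2}e^{Cp}$. Apply Markov's inequality. ∎

**Lemma A.3.** *Let $\nu$ be a measure on $\mathcal B$ with mass at most 1 and density at most $M$, and let $1\le j\le2D$. Then $\int H_\theta^{\otimes j}\,d\nu$ has a density $T$ with respect to $\mathcal N^{\otimes j}$, and*
$$\int|T|\,1_{|T|>n^{-3j}}\,d\mathcal N^{\otimes j}\le e^{-d/20}.$$

*Proof.* Put $\lambda=5j\log n$, and let $l$ be the largest even integer with $a:=l\lambda\le d/2$. By (3), $l\ge2$ and $a\ge d/4$. Let $\hat\nu(\xi)=\int e^{i\theta'\xi}\,d\nu$. For $u>0$,
$$E|\hat\nu(uG)|^l=\int e^{-u^2\|\theta_1-\theta_2+\dots-\theta_l\|^2/2}\,d\nu^{\otimes l}\le\int e^{-u^2\|Z\|^2/2}\,d\nu^{\otimes l},$$
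where $Z=z_1-z_2+\dots-z_l$.

Bobkov and Chistyakov (2014) show that a sum of $l$ independent vectors in $\mathbb R^d$, each with density at most $M$, has density at most $M(e/l)^{d/2}$. By domination this also applies to measures of mass less than 1. Hence $\{\|Z\|\le x\}$ has mass at most $(x/x_0)^d$, where $x_0^2=c_1lt^2$ and $c_1>0$ is absolute. It follows that $\int\|Z\|^{-a}\,d\nu^{\otimes l}\le2x_0^{-a}$.

Let $u_0=\sqrt j\,\Omega$. Using $e^{-y^2/2}\le(a/y^2)^{a/2}$ and then (6), with $c$ small, we obtain
$$\|\hat\nu(uG)\|_{L^l}\le2\Big(\frac{\lambda}{c_1t^2u^2}\Big)^{\lambda/2}\le2e^{-\lambda}(u_0/u)^\lambda. \tag{7}$$

We claim that
$$T=\frac{q^j}{(2\pi)^{j/2}}\int_{\mathbb R^j}\prod_{i=1}^j(1-\hat k(\omega_i))\;\hat\nu\Big(\sum_i\omega_ix_i\Big)\,d\omega. \tag{8}$$
Indeed, $B_\theta$ is the weak limit of $\sigma^{-1}e^{-(\theta'x)^2/2\sigma^2}\mathcal N$ as $\sigma\downarrow0$. With this approximation in place of $B_\theta$, Fourier inversion gives (8) with $e^{-\sigma^2\omega_i^2/2}$ in place of 1. Under $\mathcal N^{\otimes j}$, the sum $\sum\omega_iX_i$ is distributed as $\|\omega\|G$. Since $\lambda>j$, bound (7) and $|\hat\nu|\le1$ permit dominated convergence in $L^1(\mathcal N^{\otimes j})$. This proves the claim.

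The product in (8) is bounded by 1 and vanishes for $\|\omega\|\le u_0$. Minkowski's inequality, (7) and (6) give
$$\|T\|_{L^l}\le2e^{-\lambda}\frac j{\lambda-j}(\sqrt{2\pi e}\,\Omega)^j\le n^{-4j}.$$
The integral in the lemma is therefore at most $n^{-4jl+3j(l-1)}\le n^{-jl}=e^{-a/5}\le e^{-d/20}$. ∎

**Lemma A.4.** *If $F$ is a real statistic of order $2D$ and $0\le g\le1$, then*
$$|E_P[g(\theta)F]-E_R[g(\theta)F]|\le11n^{-2}E_R|F|+e^{-p/30}\sup|F|.$$

*Proof.* Expand the product of the measures $R_\theta+H_\theta$, and let $I$ be the set of observations that receive $H_\theta$. The empty set gives $E_R[gF]$. Sets with $|I|>2D$ contribute zero, because each summand of $F$ omits an observation in $I$ and $H_\theta$ has mass zero.

Fix $I$ with $1\le j=|I|\le2D$, and condition in the regular model on the observations $W$ outside $I$. By Lemma A.2, discarding the values of $z$ with $\pi(z\mid W)>M$ costs at most $e^{-p}\sup|F|$. Apply Lemma A.3 to the remaining posterior multiplied by $g$.

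The product of $\mathcal N^{\otimes j}$ and the marginal law of $W$ is at most $5^j$ times the marginal law of all the data in the regular model. The contribution of $I$ is thus bounded by
$$(5n^{-3})^jE_R|F|+2e^{-d/20}\sup|F|.$$
There are at most $(2n)^j$ sets of size $j$. By (3), there are at most $e^{p/100}$ sets of size up to $2D$. Summing proves the lemma. ∎

*Statistics of order $D$.* Normalize $f$ so that $E_P\|f\|^2=1$. Lemma A.4 gives $E_R\|f\|^2\in[1/2,2]$. Now write
$$\|\Pi f\|^2=\|f\|^2-\sum_{i,j}\theta_i\theta_jf_if_j,$$
and apply the lemma to each term, splitting $\theta_i\theta_j$ into its positive and negative parts. Since $\sum|f_if_j|\le p\|f\|^2$ and $\log n\le cp$,
$$\big|E_P\|\Pi f\|^2-E_R\|\Pi f\|^2\big|\le Cp/n^2. \tag{9}$$

Let $c_2$ be a small constant. By Lemma A.2 and the volume bound, the event that $\theta$ lies within $c_2t$ of $\pm f/\|f\|$ has probability at most $2e^{-p}$ in the regular model. Off this event $\|\Pi f\|^2\ge c_2^2t^2\|f\|^2/2$. Hence
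$$E_R\|\Pi f\|^2\ge\tfrac12c_2^2t^2\big(\tfrac12-2e^{-p+p/100}\big).$$
Since $t^2=p/m\ge p/n$, this and (9) prove (4).

*Polynomials.* Again normalize so that $E_P\|f\|^2=1$. Let $b(\tau)$ be the mean of $\|f\|^2$ when the law of each observation is replaced by $(1-\tau)P_\theta+\tau\mathcal N$. This is a polynomial in $\tau$ of degree at most $2D$. Since $\mathcal N\le5P_\theta$, we have $0\le b\le e^8$ on $[0,1/n]$. The extremal property of Chebyshev polynomials gives $b(1)\le e^8(4n)^{2D}$.

Expand $f$ in the orthonormal basis formed by products of Hermite polynomials and labels. There are at most $n^{CD}$ terms, each with coefficient of norm at most $\sqrt{b(1)}$. Hence $\|f\|\le n^{CD}(1+x_{\max})^D$, where $x_{\max}$ is the largest absolute feature coordinate.

Let $f^\circ$ be $f$ evaluated after clipping every feature coordinate to $[-n,n]$. It has order $D$ and is bounded by $n^{C'D}$. Gaussian tails give $E_P\|f-f^\circ\|^2\le e^{-n^2/4}$. For small $c$ the preceding case applies to $f^\circ$, and the triangle inequality yields (4) for $f$. ∎
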